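\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\Sc}{{\bar S}}
\newcommand{\pca}{\mathrm{pca}}
\newcommand{\eqdef}{\overset{\mathrm{def}}{=}}
\DeclareMathOperator{\dist}{dist}

\title{Observation-driven scheduling of $k+1$ sensors is as accurate as $k$ principal components}
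\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler observes $n$ real measurements and forwards $r$ of them, with their indices, over a noiseless link to a remote estimator of all $n$. We prove that, for every source with finite second moments, $r=k+1$ is enough to attain the mean-squared error of $k$ principal components. The estimator can be taken linear for each selected set. With $r=k$, the worst-case loss is a factor of exactly $k+1$. If $n-k\geq 500$, a single pair of policies with $r=k+3$ matches the best approximation from a given $k$-dimensional subspace on every realization. For Gaussian sources with any positive definite covariance, a finite-dimensional convex program gives the globally optimal cost up to universal constants. It follows that decorrelating such a source before scheduling lowers the optimal cost by at most a constant factor, while for $r=1$ it can raise it by a factor of order $n^2$. The policies are obtained by random coding, and the scheduler searches over all sets of $r$ sensors.
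\end{abstract}

\section{Introduction}

The readings of a large sensor array often lie close to a subspace of small dimension $k$. The best linear summary of such data consists of its $k$ leading principal components, each of which mixes all the readings. A network scheduler cannot send these mixtures, because it only decides which packets go through. This paper determines how many unmodified packets are needed to be as accurate as $k$ principal components.

We use the observation-driven model of Vasconcelos and Mitra \cite{VM}, with $n$ sensors and room for $r$ packets. The scheduler sees every reading before it decides, and each packet contains one reading and the index of its sensor. The selected set therefore tells the estimator something about the readings that were withheld. As in Witsenhausen's problem \cite{Wit}, this signaling makes the joint design nonconvex. For one packet and Gaussian sources, \cite{VM} gives person-by-person optimal policies. A general covariance is treated there by first passing to the principal components, and a performance guarantee for that design is left open. So is the treatment of general or unknown distributions. Later work gave data-driven design procedures \cite{VM2,VZ}, and globally optimal policies for independent, symmetric and unimodal sources with separate receivers \cite{VGNM}.

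When the sensors are chosen before the readings are seen and the estimator is linear, our question is the column subset selection problem. Deshpande, Rademacher, Vempala and Wang \cite{DRVW} showed that $k$ sensors come within a factor $k+1$ of $k$ principal components, and that this factor is optimal. Guruswami and Sinop \cite{GS} obtained the factor $(r+1)/(r+1-k)$ for $r\geq k$ sensors, together with a lower bound of $1+k/r-o(1)$. Thus no number of preselected sensors that depends only on $k$ achieves the factor one. Recent algorithms for such problems are given in \cite{CK,KO}. We show that a scheduler which looks at the readings achieves the factor one with $k+1$ sensors.

Selection after seeing the data has also been studied in learning theory. For least-squares regression in dimension $k$, Hanneke, Moran, Shlimovich and Yehudayoff \cite{HMSY} showed that $2k$ examples reproduce the optimal loss if they are accompanied by real weights that depend on the data; see \cite{Zhang} for smaller budgets. Without such weights, exact sample compression schemes of bounded size exist for linear regression under the $\ell_1$ and $\ell_\infty$ losses \cite{AHKS}, but not under the squared loss \cite{DMY}. That impossibility concerns a decoder which does not know the remaining design points. Here the array is fixed and known, and the squared loss can be matched with no weights and no additional bits.

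Our proofs use random coding, with the names of the subsets serving as the indices of a codebook. The usual argument (see, e.g., \cite{KV}) does not apply directly, because each subset leaves a different vector to be estimated and contributes only one codeword for it. We show that a subset with weight $p$ in any probability vector may be analyzed as if it had $1/p$ codewords. As weights we take the determinants used in volume sampling \cite{DRVW}, modified to depend on the realization. The additional sensor supplies the scale of the codewords. Drawing them from a Student distribution with two degrees of freedom makes the law of the error explicit, and this leads to the sharp constant.

\subsection{Contributions and Organization}

\begin{itemize}
\item For every source with finite second moments, $k+1$ scheduled sensors and a piecewise linear estimator attain the error of $k$ principal components (Theorem~\ref{thm:main}).
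\item The worst-case ratio between the two errors equals $k+1$ for $r=k$, and equals one for every $r\geq k+1$ (Theorem~\ref{thm:sharp}).
\item If $n-k\geq500$, one deterministic pair of policies with $r=k+3$ matches a given $k$-dimensional subspace on every realization (Theorem~\ref{thm:all}).
\item For nondegenerate Gaussian sources, we determine the optimal cost up to universal constants (Theorem~\ref{thm:gauss}). We deduce that the worst-case loss of the decorrelating design of \cite{VM} has order $n^2$ (Theorem~\ref{thm:dec}).
\end{itemize}

Section II formulates the problem and Section III states the results. Sections IV--VIII prove the five theorems in order, and Section IX lists open questions. Two analytic lemmas are proved in the appendices.

\subsection{Notation}

For $S\subseteq\{1,\dots,n\}$, we write $\Sc$ for its complement and $x_S$ for the subvector of $x$ indexed by $S$. For a matrix $\bQ$, the submatrix with rows $S$ and columns $T$ is $\bQ_{ST}$, and the submatrix with all rows and columns $T$ is $\bQ_T$. Norms and distances are Euclidean. Probability and expectation are denoted by $\Pr$ and $\E$. A scalar function is applied to a symmetric matrix through its eigenvalues.

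\section{Problem formulation}

A \emph{source} is a random vector $X\in\R^n$ with finite second moments. Its mean is known and is taken to be zero. Its covariance matrix $\bS$ has eigenvalues $\lambda_1\geq\dots\geq\lambda_n$.

Let $\mathbb{S}_r$ be the family of subsets of $\{1,\dots,n\}$ of size $r$. A \emph{scheduling policy} is a measurable map $\mathcal{U}:\R^n\to\mathbb{S}_r$. With $U=\mathcal{U}(X)$, the estimator receives $Y=(U,X_U)$ and outputs $\hat X=\mathcal{E}(Y)$, where the \emph{estimation policy} $\mathcal{E}$ is measurable. The packets are unordered.

\begin{problem}
Given a source and a budget $r$, determine
\begin{equation}
\J_r^\star\eqdef\inf_{\mathcal{U},\mathcal{E}}\ \E\big[\|X-\hat X\|^2\big].
\end{equation}
\end{problem}

As in \cite[Lemmas 2 and 3]{VM}, nothing is lost by setting $\hat X_U=X_U$. An estimation policy is then a family of \emph{representation functions} $\eta_S$, $S\in\mathbb{S}_r$, where $\eta_S(x_S)$ is the estimate of $x_\Sc$. We always pair it with the scheduler that selects the set with the smallest error, breaking ties in a fixed order. The error at $x$ is
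\begin{equation}
\mathcal{L}_{\mathcal{E}}(x)\eqdef\min_{S\in\mathbb{S}_r}\|x_\Sc-\eta_S(x_S)\|^2 .
\end{equation}
The policy is \emph{piecewise linear} if every $\eta_S$ is linear.

\subsection{Benchmarks}

\subsubsection{Principal components}
The least error of a linear encoder into $\R^k$ followed by a linear decoder is
\begin{equation}
\J_k^{\pca}\eqdef\sum_{j>k}\lambda_j=\min_{\dim\V=k}\E\big[\dist(X,\V)^2\big].
\end{equation}

\subsubsection{Open-loop scheduling}
Theorem 1.1 of \cite{GS}, applied to $\bS^{1/2}$, gives for $k\leq r\leq n$ a fixed set $S\in\mathbb{S}_r$ and a linear map $\eta_S$ with
\begin{equation}\label{eq:open}
\E\big[\|X_\Sc-\eta_S(X_S)\|^2\big]\leq\frac{r+1}{r+1-k}\,\J_k^{\pca}.
\end{equation}

\section{Main results}

\begin{theorem}\label{thm:main}
Let $0\leq k<n$ and $r=k+1$.

(a) For every $k$-dimensional subspace $\V\subset\R^n$, there is a random piecewise linear estimation policy $\mathcal{E}$, whose law depends only on $\V$, such that
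\begin{equation}
\E\big[\mathcal{L}_{\mathcal{E}}(x)\big]\leq\dist(x,\V)^2\quad\text{for all } x\in\R^n .
\end{equation}

(b) For every source, there is a deterministic piecewise linear estimation policy with cost at most $\J_k^{\pca}$. In particular,
\begin{equation}
\J_{k+1}^\star\leq\lambda_{k+1}+\dots+\lambda_n .
\end{equation}
\end{theorem}

Neither the number of sensors nor the constant can be lowered.

\begin{theorem}\label{thm:sharp}
Fix $r\geq k\geq1$. The supremum of $\J_r^\star/\J_k^{\pca}$, over all $n\geq r$ and all sources with $\J_k^{\pca}>0$, equals $k+1$ if $r=k$ and equals $1$ if $r\geq k+1$.
\end{theorem}

\begin{remark}
With $k$ packets, observation-driven scheduling and nonlinear estimation have the same worst case as the open-loop design in \eqref{eq:open}. One more packet removes the entire loss.
\end{remark}

For large arrays, two further packets remove the need for either randomization or a source distribution.

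\begin{theorem}\label{thm:all}
Let $n-k\geq500$ and $r=k+3$. For every $k$-dimensional subspace $\V\subset\R^n$, there is a deterministic piecewise linear estimation policy such that $\mathcal{L}_{\mathcal{E}}(x)\leq\dist(x,\V)^2$ for all $x\in\R^n$.
\end{theorem}

The last two theorems concern $X\sim\mathcal{N}(0,\bS)$ with $\bS$ positive definite and $1\leq r<n$. We write $\J_r^\star(\bS)$ for the optimal cost.

\begin{definition}[Rate allocation program]
For $S\in\mathbb{S}_r$, let $\mu_1,\dots,\mu_{n-r}$ be the eigenvalues of the conditional covariance of $X_\Sc$ given $X_S$. The distortion-rate function of this conditional law is
\begin{equation}\label{eq:DR}
\D_S(R)\eqdef\min\Big\{\sum_j\mu_js_j\ :\ 0<s_j\leq1,\ \ \frac12\sum_j\ln\frac1{s_j}\leq R\Big\}.
\end{equation}
Define
\begin{equation}\label{eq:Gamma}
\Gamma_r(\bS)\eqdef\min_p\sum_{S\in\mathbb{S}_r}p_S\,\D_S\big(\ln(1/p_S)\big),
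\end{equation}
where $p$ ranges over probability vectors on $\mathbb{S}_r$, and terms with $p_S=0$ are zero.
\end{definition}

In words, a set used with probability $p_S$ is credited with $\ln(1/p_S)$ nats for describing what it leaves out.

\begin{theorem}\label{thm:gauss}
For every positive definite $\bS$ and $1\leq r<n$, the program \eqref{eq:Gamma} is convex, and
\begin{equation}
e^{-1}\,\Gamma_r(\bS)\leq\J_r^\star(\bS)\leq3\sqrt3\,\pi\,\Gamma_r(\bS).
\end{equation}
\end{theorem}

Write $\bS=\bW\bL\bW^\T$, with $\bW$ orthogonal and $\bL$ diagonal. If the coordinates of $\tilde X=\bW^\T X$ are scheduled in place of those of $X$, the optimal cost becomes $\J_r^\star(\bL)$. The decorrelating design of \cite{VM} sends the coordinate of $\tilde X$ of largest magnitude and estimates the others by zero. Its cost $\J^{\mathrm{dec}}=\E[\|\tilde X\|^2-\max_i\tilde X_i^2]$ satisfies $\J_1^\star(\bL)\leq\J^{\mathrm{dec}}\leq\J_1^{\pca}$.

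\begin{theorem}\label{thm:dec}
(a) For every positive definite $\bS$ and $1\leq r<n$, we have $\Gamma_r(\bS)\leq\Gamma_r(\bL)\leq\J_r^{\pca}$. Consequently,
\begin{equation}\label{eq:worst}
\J_r^\star(\bS)\leq45\,\J_r^\star(\bL)\qquad\text{and}\qquad\J_r^\star(\bS)\leq3\sqrt3\,\pi\,\J_r^{\pca}.
\end{equation}

(b) For $n\geq2$, with suprema over positive definite $n\times n$ matrices,
\begin{equation}
\frac{(n-1)^2}{45}\leq\sup_{\bS}\frac{\J_1^\star(\bL)}{\J_1^\star(\bS)}\leq\sup_{\bS}\frac{\J^{\mathrm{dec}}}{\J_1^\star(\bS)}\leq e\,n^2 .
\end{equation}
\end{theorem}

\begin{remark}
Mallat and Zeitouni \cite{MZ} conjectured that the eigenbasis is the best orthonormal basis for a Gaussian vector when the largest coefficients are kept and the rest are set to zero; see \cite{LT,GJL} for progress. Theorem~\ref{thm:dec}(a) applies to every rotation of the source. It shows that, once the scheduler and the estimator are optimized jointly, the eigenbasis is the \emph{worst} orthonormal basis up to a constant factor.
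\end{remark}

\section{Sources with an arbitrary distribution}

For a nonnegative random variable $W$ and a real number $N\geq1$, let
\begin{equation}
\M_N(W)\eqdef\int_0^\infty\Pr(W>t)^N\,dt .
\end{equation}
For integer $N$, this is the expected minimum of $N$ independent copies of $W$. It is nonincreasing in $N$, and $\M_N(aW)=a\M_N(W)$ for $a>0$.

\begin{lemma}[Pooling]\label{lem:pool}
Let $(W_S)$ be a finite family of independent nonnegative random variables, and let $(p_S)$ be a probability vector. Then
\begin{equation}
\E\big[\min_SW_S\big]\leq\sum_{S:\,p_S>0}p_S\,\M_{1/p_S}(W_S).
\end{equation}
\end{lemma}

\begin{IEEEproof}
By independence and the weighted inequality of arithmetic and geometric means,
\[
\Pr\big(\min_SW_S>t\big)\leq\prod_{S:\,p_S>0}\Pr(W_S>t)\leq\sum_{S:\,p_S>0}p_S\,\Pr(W_S>t)^{1/p_S}.
\]
Integrate over $t$.
\end{IEEEproof}

\subsection{The estimation policy}

Fix a $k$-dimensional subspace $\V$ and a budget $r$ with $k<r<n$. Put $m=n-k$ and $d=n-r$. Let $\bQ$ be the orthogonal projection onto $\V^\perp$. For $S\in\mathbb{S}_r$, the $d\times d$ matrix
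\[
\bA_S\eqdef\bQ_{\Sc\Sc}=\bQ_\Sc^\T\bQ_\Sc
\]
satisfies $0\preceq\bA_S\preceq\bI$. Call $S$ \emph{regular} if $\bA_S$ is invertible, and in that case let $\bB_S\eqdef\bA_S^{-1}-\bI\succeq0$.

For $x\in\R^n$, let $z=\bQ x$, so that $\|z\|=\dist(x,\V)$. For regular $S$, define
\begin{align}
y_S&\eqdef\bA_S^{-1}z_\Sc=x_\Sc+\bA_S^{-1}\bQ_{\Sc S}\,x_S,\\
v_S&\eqdef z-\bQ_\Sc\,y_S=\big(\bQ_S-\bQ_\Sc\bA_S^{-1}\bQ_{\Sc S}\big)x_S .
\end{align}
Both vectors are linear in $z$, and $v_S$ can be computed from the received readings. Since $\bQ_\Sc^\T v_S=z_\Sc-\bA_Sy_S=0$, we have
\begin{equation}\label{eq:pyth}
\|z\|^2=\|v_S\|^2+y_S^\T\bA_Sy_S .
\end{equation}

\begin{definition}[Student estimation policy]\label{def:policy}
For each regular $S$, draw a $d\times n$ matrix $\mathbf{\Xi}_S$ of standard Gaussian entries and a chi-squared variable $\tau_S$ with two degrees of freedom, all independently. Set $\bC_S=\tau_S^{-1/2}\bB_S^{1/2}\mathbf{\Xi}_S$ and
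\begin{equation}
\eta_S(x_S)=-\bA_S^{-1}\bQ_{\Sc S}\,x_S+\bC_Sv_S .
\end{equation}
For the other sets, let $\eta_S=0$.
\end{definition}

The first term extrapolates the least-squares fit of $x_S$ from $\V$. The second is a random correction proportional to the residual of that fit. For fixed $x$, the errors of the regular sets are the independent random variables
\begin{equation}
W_S=\|y_S-\bC_Sv_S\|^2 .
\end{equation}

Let $G\in\R^d$ be a standard Gaussian vector divided by the square root of an independent chi-squared variable with two degrees of freedom. Its density is proportional to
\[
\int_0^\infty\tau^{d/2}e^{-\tau(1+\|g\|^2)/2}\,d\tau\ \propto\ (1+\|g\|^2)^{-(d+2)/2}.
\]
The vector $\bC_Sv_S$ has the law of $\|v_S\|\bB_S^{1/2}G$. If $v_S\neq0$, put $w_S=y_S/\|v_S\|$. Then, using \eqref{eq:pyth},
\begin{equation}\label{eq:normal}
W_S\overset{\mathrm{law}}{=}\|v_S\|^2\,\|w_S-\bB_S^{1/2}G\|^2,\qquad 1+w_S^\T\bA_Sw_S=\frac{\|z\|^2}{\|v_S\|^2}.
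\end{equation}

\subsection{Analysis of the policy}

\begin{lemma}[Determinantal weights]\label{lem:weights}
For $z\neq0$ and regular $S$, let $p_S(z)\eqdef\det(\bA_S)\,\|v_S\|^2/\|z\|^2$. Then, summing over regular sets,
\begin{equation}
\sum_S\det\bA_S=\binom md,\qquad\sum_Sp_S(z)=\binom{m-1}{d}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The sum of the principal $d\times d$ minors of a matrix is the $d$-th elementary symmetric function of its eigenvalues. For an orthogonal projection of rank $\ell$, it equals $\binom\ell d$. This gives the first identity.

The matrix $\bQ'=\bQ-zz^\T/\|z\|^2$ is an orthogonal projection of rank $m-1$. If $S$ is not regular, then $\det\bQ'_{\Sc\Sc}=0$, because $0\preceq\bQ'_{\Sc\Sc}\preceq\bA_S$. If $S$ is regular, the matrix determinant lemma and \eqref{eq:pyth} give
\[
\det\bQ'_{\Sc\Sc}=\det(\bA_S)\Big(1-\frac{y_S^\T\bA_Sy_S}{\|z\|^2}\Big)=p_S(z).
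\]
The second identity follows.
\end{IEEEproof}

The next formula is the reason for using two degrees of freedom.

\begin{lemma}[Law of the error]\label{lem:law}
Let $\bB\succeq0$ be a $d\times d$ matrix and let $w\in\R^d$. For $u>0$, define
\begin{equation}
\psi(u)\eqdef u+u\,w^\T(u\bI+\bB)^{-1}w,\qquad\delta(u)\eqdef\det(\bI+\bB/u)^{-1/2}.
\end{equation}
Then $\psi'(u)=1+w^\T\bB(u\bI+\bB)^{-2}w$, and
\begin{equation}\label{eq:law}
\Pr\big(\|w-\bB^{1/2}G\|^2\leq\psi(u)\big)=\frac{\delta(u)}{\psi'(u)} .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The derivative is computed in an eigenbasis of $\bB$. Replacing $(\bB,w)$ by $(\bB/u,w/\sqrt u)$ reduces \eqref{eq:law} to the case $u=1$.

Let $\bA=(\bI+\bB)^{-1}$ and $g_0=\bA\bB^{1/2}w$, and put $a=1+\|g_0\|^2=\psi'(1)$. Completing the square gives
\[
\|w-\bB^{1/2}g\|^2+\|g\|^2=w^\T\bA w+(g-g_0)^\T\bA^{-1}(g-g_0).
\]
Hence $\|w-\bB^{1/2}g\|^2\leq\psi(1)$ if and only if $(g-g_0)^\T\bA^{-1}(g-g_0)\leq1+\|g\|^2$.

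Substitute $g=g_0+\bA^{1/2}\omega/s$, with $\omega$ on the unit sphere and $s\in\R\setminus\{0\}$. This covers each $g\neq g_0$ twice, with Jacobian $\sqrt{\det\bA}\,|s|^{-d-1}$. We have $1+\|g\|^2=q(s)/s^2$, where
\[
q(s)=as^2+2s\,g_0^\T\bA^{1/2}\omega+\omega^\T\bA\omega .
\]
The event becomes $q(s)\geq1$. Its probability is therefore
\[
c_d\sqrt{\det\bA}\int\!\!\int_{q(s)\geq1}|s|\,q(s)^{-(d+2)/2}\,ds\,d\omega ,
\]
where $c_d$ depends only on $d$.

Since $q(0)\leq1$, the equation $q(s)=t$ has two roots $s_-<0<s_+$ for each $t>1$. At both roots $|q'|=a(s_+-s_-)$, while $|s_+|+|s_-|=s_+-s_-$. Changing variables to $t$ on both branches, the inner integral equals
\[
\frac1a\int_1^\infty t^{-(d+2)/2}\,dt=\frac{2}{ad},
\]
for every $\omega$. The probability is thus $c_d'\sqrt{\det\bA}/a$, where $c_d'$ depends only on $d$. For $\bB=0$ the event is certain and $\det\bA=a=1$, so $c_d'=1$.
\end{IEEEproof}

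\begin{lemma}[Covering inequality]\label{lem:cover}
Let $\bB\succeq0$, $\bA=(\bI+\bB)^{-1}$ and $w\in\R^d$. For $N=(1+w^\T\bA w)/\det\bA$,
\begin{equation}
\M_N\big(\|w-\bB^{1/2}G\|^2\big)\leq1+w^\T\bA w .
\end{equation}
\end{lemma}

\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
If $n=k+1$, every reading is sent. Otherwise use Definition~\ref{def:policy} with $r=k+1$, so that $d=m-1$. Regular sets exist by Lemma~\ref{lem:weights}.

Fix $x$. If $z=0$, then $W_S=0$ for every regular $S$. If $z\neq0$, Lemma~\ref{lem:weights} shows that $(p_S(z))$ is a probability vector. Whenever $p_S(z)>0$, \eqref{eq:normal} gives
\[
\frac1{p_S(z)}=\frac{1+w_S^\T\bA_Sw_S}{\det\bA_S},
\]
which is the exponent in Lemma~\ref{lem:cover}. Therefore
\[
\M_{1/p_S(z)}(W_S)\leq\|v_S\|^2\big(1+w_S^\T\bA_Sw_S\big)=\|z\|^2 .
\]
Lemma~\ref{lem:pool} now yields $\E[\mathcal{L}_{\mathcal{E}}(x)]\leq\|z\|^2$, which is (a). The weights depend on $x$, but they are used only in the analysis.

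For (b), let $\V$ be spanned by $k$ leading eigenvectors of $\bS$, and draw the policy independently of $X$. By (a) and Tonelli's theorem, the cost averaged over the matrices $(\bC_S)$ is at most $\J_k^{\pca}$. Hence some realization of these matrices has cost at most $\J_k^{\pca}$.
\end{IEEEproof}

\subsection{An illustrative example}

Let $X_i=tZ_0+Z_i$, where $Z_0,\dots,Z_n$ are independent standard Gaussian variables. Then $\J_1^{\pca}=n-1$. Any fixed set of $r$ sensors, with its optimal estimator, has cost
\[
(n-r)\Big(1+\frac1{r+t^{-2}}\Big).
\]
For large $t$, this exceeds $n-1$ whenever $r<\sqrt n$. With $n=10^4$, an open-loop design thus needs $100$ sensors to match one principal component. By Theorem~\ref{thm:main}, two scheduled sensors suffice, and this remains true if the source is replaced by any other with finite second moments.

\section{The worst-case loss}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
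\emph{The case $r\geq k+1$.} Theorem~\ref{thm:main} gives $\J_r^\star\leq\J_{r-1}^{\pca}\leq\J_k^{\pca}$.

For the lower bound, take $X\sim\mathcal{N}(0,\bI)$ and $\epsilon\in(0,1)$. Among balls of a given radius, the centered one has the largest standard Gaussian measure \cite{And}. Conditioning on $X_S$ and taking a union bound over $S$, we get for every policy
\[
\Pr\big(\mathcal{L}_{\mathcal{E}}(X)\leq(1-\epsilon)(n-r)\big)\leq\binom nr\Pr\big(\chi^2_{n-r}\leq(1-\epsilon)(n-r)\big)\leq n^re^{-\epsilon^2(n-r)/4}.
\]
The right side tends to zero as $n\to\infty$, and $\J_k^{\pca}=n-k$. Hence the supremum is at least $1-\epsilon$.

\emph{The case $r=k$.} The upper bound is \eqref{eq:open}. For the lower bound, we spread the residual over many scales. Let $n=k+1$, $\epsilon\in(0,1)$ and $\kappa=2/\epsilon$, and let $L$ be a positive integer. Let $Z$ be symmetric, with
\[
\Pr(|Z|=\kappa^j)=\kappa^{-2j},\qquad j=1,\dots,L,
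\]
and with its remaining mass at zero. Then $\E[Z^2]=L$. Let $\mathbf{1}$ be the all-ones vector, and let $H$ be a standard Gaussian vector in $\mathbf{1}^\perp$, independent of $Z$. For $t>0$, set $X=tH+(Z/n)\mathbf{1}$. Then $\sum_iX_i=Z$ and $0<\J_k^{\pca}\leq L/n$.

For each $S\in\mathbb{S}_k$, the vector $H_S$ has a nondegenerate Gaussian law. Since $Z$ is bounded, we may choose $t$ so large that, for every $S$ and every value of $Z$, the conditional law of $X_S$ is within total variation distance $1/L$ of the law of $tH_S$.

Fix any estimation policy. Put $\hat Z_S=\eta_S(X_S)+\sum_{i\in S}X_i$. This is a function of $X_S$, and the error of the set $S$ is $(Z-\hat Z_S)^2$. Let $\mathfrak{E}_S$ be the event $|Z-\hat Z_S|<(1-\epsilon)|Z|$. If $\mathfrak{E}_S$ occurs and $|Z|=\kappa^j$, then $|\hat Z_S|$ lies in $\mathbb{I}_j=(\epsilon\kappa^j,2\kappa^j)$. These intervals are disjoint, so the choice of $t$ gives
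\[
\E\big[Z^2;\mathfrak{E}_S\big]\leq\sum_{j=1}^L\Pr\big(|\hat Z_S|\in\mathbb{I}_j\ \big|\ |Z|=\kappa^j\big)\leq1+L\cdot\frac1L=2 .
\]
There are $n$ sets $S$. Outside the union of their events, $\mathcal{L}_{\mathcal{E}}(X)\geq(1-\epsilon)^2Z^2$. Therefore $\J_k^\star\geq(1-\epsilon)^2(L-2n)$, and
\[
\frac{\J_k^\star}{\J_k^{\pca}}\geq(1-\epsilon)^2\,n\,\Big(1-\frac{2n}L\Big).
\]
Let $L\to\infty$ and then $\epsilon\to0$.
\end{IEEEproof}

\section{A guarantee for every realization}

We combine Lemma~\ref{lem:law} with the double sampling argument for $\varepsilon$-nets \cite{HW}. We also use the following bound \cite[Theorem 6.2.1]{Mat}: for $\ell\geq m\geq2$, any $\ell$ real polynomials of degree at most $D$ in $m$ variables realize at most $(50D\ell/m)^m$ sign patterns.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:all}]
Use Definition~\ref{def:policy} with $r=k+3$, so that $d=m-3$. Say that a regular set $S$ \emph{serves} $z\in\V^\perp$ if $W_S\leq\|z\|^2$. For fixed $\bC_S$, this is one quadratic inequality in the $m$ coordinates of $z$. Every regular set serves $z=0$. We must show that, with positive probability, every $z\neq0$ is served.

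Apply \eqref{eq:normal} and Lemma~\ref{lem:law} with $u=1$. Since $\psi'(1)\leq\psi(1)$,
\begin{equation}\label{eq:serve}
\Pr(S\text{ serves }z)\geq\frac{p_S(z)}{\sqrt{\det\bA_S}} .
\end{equation}
This holds trivially when $v_S=0$.

For $i\geq0$, let $\mathbb{F}_i$ be the family of sets with $4^{-i-1}<\det\bA_S\leq4^{-i}$. By Lemma~\ref{lem:weights}, $|\mathbb{F}_i|\leq4^{i+1}\binom m3\leq4^im^3$. Let $\mathbb{X}_i$ consist of the nonzero $z\in\V^\perp$ with
\[
\sum_{S\in\mathbb{F}_i}p_S(z)\geq\frac14\Big(\frac34\Big)^i\binom{m-1}2 .
\]
Again by Lemma~\ref{lem:weights}, the sets $\mathbb{X}_i$ cover $\V^\perp\setminus\{0\}$. Let $N_i(z)$ be the number of members of $\mathbb{F}_i$ that serve $z$. For $z\in\mathbb{X}_i$, it is a sum of independent indicators whose mean, by \eqref{eq:serve}, is at least
\[
\nu_i\eqdef\frac14\Big(\frac32\Big)^i\binom{m-1}2\geq8 .
\]
Chebyshev's inequality gives $\Pr(N_i(z)\geq\nu_i/2)\geq1/2$.

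Draw an independent copy $(\bC_S')$ of the matrices, with counts $N_i'(z)$. The events below are semialgebraic in the matrices, and hence measurable. Conditioning on $(\bC_S)$, we obtain
\[
\Pr\big(\exists z\in\mathbb{X}_i:N_i(z)=0\big)\leq2\,\Pr\big(\exists z:N_i(z)=0,\ N_i'(z)\geq\nu_i/2\big).
\]
Exchanging $\bC_S$ and $\bC_S'$ according to independent fair coins preserves the joint law. Fix the matrices before the exchange. The at most $2\cdot4^im^3$ quadratic polynomials that belong to $\mathbb{F}_i$ have at most $(200\cdot4^im^2)^m$ sign patterns. For a given pattern, the event on the right is either impossible or prescribes at least $\nu_i/2$ coins. Thus
\begin{equation}\label{eq:net}
\Pr\big(\exists z\in\mathbb{X}_i:N_i(z)=0\big)\leq2\,(200\cdot4^im^2)^m\,2^{-\nu_i/2}.
\end{equation}
For $m\geq500$, we have
\[
\frac{\nu_i\ln2}2\geq\frac{m^2}{24}\Big(1+\frac i2\Big),\qquad\ln(200m^2)\leq\frac m{24}-1,\qquad\ln4\leq\frac m{48}-1 .
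\]
So \eqref{eq:net} is at most $2e^{-m(i+1)}$, and the sum over $i\geq0$ is less than one.
\end{IEEEproof}

\section{Arbitrarily correlated Gaussian sources}

Let $X\sim\mathcal{N}(0,\bS)$, $\bK=\bS^{-1}$ and $d=n-r$. The residual $X_\Sc-\E[X_\Sc\mid X_S]$ is independent of $X_S$ and has covariance $(\bK_{\Sc\Sc})^{-1}$. In an eigenbasis of this covariance, its coordinates are $\sqrt{\mu_j}\,\zeta_j$, where $\zeta$ is a standard Gaussian vector.

\begin{lemma}[Dual form]\label{lem:dual}
Let $\gamma(t)=\sqrt{t/e}$ for $0<t\leq1$, and $\gamma(t)=e^{-1/(2t)}$ for $t\geq1$. Put $\Delta_S(\theta)=\det\gamma(\theta\bK_{\Sc\Sc})$. Then $\gamma$ is increasing and concave, and for $0\leq p\leq1$,
\begin{equation}\label{eq:dual}
p\,\D_S\big(\ln(1/p)\big)=\max_{\theta>0}\ 2\theta\,p\ln\frac p{\Delta_S(\theta)} .
\end{equation}
In particular, the left side is convex in $p$.
\end{lemma}

\begin{IEEEproof}
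Both pieces of $\gamma$ are increasing and concave, and their values and derivatives agree at $t=1$. Direct minimization gives
\[
\min_{0<s\leq1}\big(\mu s-\theta\ln s\big)=-2\theta\ln\gamma(\theta/\mu),
\]
attained at $s=\min\{1,\theta/\mu\}$. Using $2\theta$ as a multiplier for the rate constraint in \eqref{eq:DR}, we obtain $\D_S(R)\geq-2\theta(\ln\Delta_S(\theta)+R)$. Equality holds for a $\theta$ at which these minimizers have total rate $R$, and such a $\theta$ exists by continuity. This is the usual reverse water-filling \cite{CT}. Set $R=\ln(1/p)$ and multiply by $p$; for $p=0$ both sides of \eqref{eq:dual} are zero.
\end{IEEEproof}

\begin{lemma}[Gaussian codewords]\label{lem:codeword}
Let $C_1,\dots,C_d$ be independent $\mathcal{N}(0,3)$ variables. Fix $\zeta\in\R^d$, $\mu_j>0$ and $s_j\in(0,1]$. If $N\geq\prod_js_j^{-1/2}$, then
\begin{equation}
\M_N\Big(\sum_j\mu_j(\zeta_j-C_j)^2\Big)\leq3\pi\sum_j\mu_js_j\,e^{\zeta_j^2/3}.
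\end{equation}
\end{lemma}

\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gauss}]
Convexity follows from Lemma~\ref{lem:dual}.

\emph{Upper bound.} Let $\eta_S(x_S)=\E[X_\Sc\mid X_S=x_S]+c_S$, where the offsets $c_S\sim\mathcal{N}(0,3(\bK_{\Sc\Sc})^{-1})$ are independent. Let $p$ attain the minimum in \eqref{eq:Gamma}. For fixed $x$, apply Lemma~\ref{lem:pool}. Bound the term of each $S$ by Lemma~\ref{lem:codeword}, with $N=1/p_S$ and with $(s_j)$ optimal in \eqref{eq:DR} at rate $\ln(1/p_S)$. Now average over $X$. Since $\E[e^{\zeta_j^2/3}]=\sqrt3$, the mean cost is at most $3\sqrt3\,\pi\,\Gamma_r(\bS)$. Some realization of the offsets does at least as well.

\emph{Lower bound.} Fix any pair of policies, and let $q_S=\Pr(U=S\mid X_S)$. Condition on $U=S$ and on a value of $X_S$ with $q_S>0$. The law of $\zeta$ is then the standard Gaussian law conditioned on a set of measure $q_S$. Its relative entropy with respect to the standard Gaussian law is $\ln(1/q_S)$. Let $t_j>0$ be the variances of its coordinates. Independent Gaussian coordinates maximize entropy for given variances, so
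\[
\ln\frac1{q_S}\geq\frac12\sum_j(t_j-1-\ln t_j)\geq\frac12\sum_j\ln\frac1{\min\{1,et_j\}} .
\]
The last step uses $t-1-\ln t\geq\max\{0,-1-\ln t\}$. Hence $s_j=\min\{1,et_j\}$ is feasible in \eqref{eq:DR} at rate $\ln(1/q_S)$. The conditional error of any estimate is therefore at least
\[
\sum_j\mu_jt_j\geq e^{-1}\,\D_S\big(\ln(1/q_S)\big).
\]
Put $p_S=\E[q_S]=\Pr(U=S)$. By Lemma~\ref{lem:dual} and Jensen's inequality, the cost is at least
\[
e^{-1}\sum_S\E\big[q_S\,\D_S(\ln(1/q_S))\big]\geq e^{-1}\sum_Sp_S\,\D_S\big(\ln(1/p_S)\big)\geq e^{-1}\,\Gamma_r(\bS).
\]
\end{IEEEproof}

\section{The cost of the decorrelating transformation}

We need a known eigenvalue inequality for concave functions (see \cite{Bou}), and we include its short proof.

\begin{lemma}[Compression]\label{lem:comp}
For every positive definite $\bK$ and $S\in\mathbb{S}_r$, we have $\det\gamma(\bK_{\Sc\Sc})\geq\det\big(\gamma(\bK)_{\Sc\Sc}\big)$.
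\end{lemma}

\begin{IEEEproof}
Let $\alpha_j$ and $\kappa_j$ be the $j$-th largest eigenvalues of $\gamma(\bK)_{\Sc\Sc}$ and $\bK_{\Sc\Sc}$. By the Courant--Fischer theorem, the span of $j$ leading eigenvectors of the first matrix contains a unit vector $v$ with $v^\T\bK_{\Sc\Sc}v\leq\kappa_j$. Extend $v$ by zeros. Jensen's inequality gives
\[
0<\alpha_j\leq v^\T\gamma(\bK)v\leq\gamma(v^\T\bK v)\leq\gamma(\kappa_j).
\]
Multiply over $j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dec}]
(a) Mark the quantities that belong to $\bL$ with a tilde. For $S,T\in\mathbb{S}_r$, let $\pi_{ST}=(\det\bW_{\Sc\bar T})^2$. By the Cauchy--Binet formula, the matrix $(\pi_{ST})$ is doubly stochastic. The same formula and Lemma~\ref{lem:comp} give
\[
\Delta_S(\theta)\geq\det\Big(\big(\bW\gamma(\theta\bL^{-1})\bW^\T\big)_{\Sc\Sc}\Big)=\sum_T\pi_{ST}\,\tilde\Delta_T(\theta).
\]
Let $\tilde p$ attain $\Gamma_r(\bL)$, and define the probability vector $p_S=\sum_T\pi_{ST}\tilde p_T$. The log-sum inequality and \eqref{eq:dual} yield
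\[
2\theta\,p_S\ln\frac{p_S}{\Delta_S(\theta)}\leq\sum_T\pi_{ST}\,2\theta\,\tilde p_T\ln\frac{\tilde p_T}{\tilde\Delta_T(\theta)}\leq\sum_T\pi_{ST}\,\tilde p_T\,\tilde\D_T\big(\ln(1/\tilde p_T)\big).
\]
Maximizing over $\theta$ and summing over $S$ gives $\Gamma_r(\bS)\leq\Gamma_r(\bL)$. Placing all the weight on the $r$ leading components gives $\Gamma_r(\bL)\leq\J_r^{\pca}$. Finally, \eqref{eq:worst} follows from Theorem~\ref{thm:gauss}, because $3\sqrt3\,\pi e<45$.

(b) Every feasible $s_j$ in \eqref{eq:DR} is at least $e^{-2R}$, so $\D_S(\ln(1/p))\geq p^2\D_S(0)$. For a single sensor $S$, the number $\D_S(0)$ is the error of a linear reconstruction of rank one. It is thus at least $\J_1^{\pca}\geq\J^{\mathrm{dec}}$. Since $\sum_Sp_S^3\geq n^{-2}$, we obtain
\[
e\,\J_1^\star(\bS)\geq\Gamma_1(\bS)\geq\J^{\mathrm{dec}}/n^2 .
\]

For the lower bound, let $Z_0,\dots,Z_n$ be independent standard Gaussian variables and $0<\epsilon<1$. Set $X_i=Z_0/\epsilon+\epsilon Z_i$ for $i<n$, and $X_n=Z_n$. Given any one of the first $n-1$ sensors, the conditional covariance has one eigenvalue equal to $1$, and the others sum to at most $2n\epsilon^2$. Equal weights on these sensors give
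\[
\Gamma_1(\bS)\leq(n-1)^{-2}+2n\epsilon^2 .
\]
On the other hand, $\lambda_1\geq\epsilon^{-2}$ and $\lambda_2=1$. Let $p$ denote the weight of the leading component. The bound $\tilde\D_T(\ln(1/q))\geq q^2\tilde\D_T(0)$ gives
\[
\Gamma_1(\bL)\geq\min_{0\leq p\leq1}\Big\{p^3+\frac{(1-p)^3}{n^2\epsilon^2}\Big\},
\]
and the right side tends to $1$ as $\epsilon\to0$. Apply Theorem~\ref{thm:gauss} to $\bS$ and to $\bL$.
\end{IEEEproof}

\section{Conclusions}

For any source with finite second moments, a scheduler that sees the readings can replace $k$ principal components by $k+1$ unmodified, indexed measurements without increasing the mean-squared error. One packet fewer can cost a factor $k+1$. For nondegenerate Gaussian sources, conditional distortion-rate functions determine the optimal cost up to universal constants, and decorrelation can improve it by no more than a constant factor.

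\underline{Opportunities for future work}: Our policies store one matrix or offset for each subset and compare all $\binom nr$ subsets. They are efficient only for small $r$, and it is open whether Theorem~\ref{thm:main} can be achieved in time polynomial in both $n$ and $k$. We do not know whether Theorem~\ref{thm:all} holds with $k+1$ sensors, or whether $\J_k^\star\leq\J_k^{\pca}$ for every Gaussian source. Theorem~\ref{thm:gauss} does not identify the exact optimum, even for the two sensors considered in \cite{VM}.

\appendices

\section{Proof of Lemma~\ref{lem:cover}}

The claim is immediate if $\bB=0$, so assume $\bB\neq0$. Work in an eigenbasis of $\bB$, with eigenvalues $b_j$, and use $\psi$ and $\delta$ from Lemma~\ref{lem:law}. Put
\[
M=\prod_j(1+b_j)>1,\qquad b=M-1,\qquad\beta=\frac bM,\qquad\Psi=\psi(1)=1+\sum_j\frac{w_j^2}{1+b_j}.
\]
Then $N=M\Psi$ and $b_j\leq b$. Writing $\M_N$ for the left side of the claim, we must show that $\M_N\leq\Psi$.

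\emph{Step 1: reduction to one integral.} The function $\psi$ is concave, with $\psi'\geq1$ and $\psi(0+)\geq0$. Substituting $t=\psi(u)$ and using Lemma~\ref{lem:law},
\[
\M_N\leq\psi(0+)+\int_0^\infty\Big(1-\frac\delta{\psi'}\Big)^N\psi'\,du .
\]
Since $\Psi=\psi(0+)+\int_0^1\psi'\,du$, it follows that
\[
\M_N-\Psi\leq\int_1^\infty\Big(1-\frac\delta{\psi'}\Big)^N\psi'\,du-\int_0^1\Big[1-\Big(1-\frac\delta{\psi'}\Big)^N\Big]\psi'\,du .
\]
The function $t\mapsto1-(1-t)^N$ is concave on $[0,1]$ and vanishes at zero. Hence $a\mapsto a[1-(1-\delta/a)^N]$ is nondecreasing for $a\geq1$. Moreover, $\psi'(u)\geq\psi'(1)$ for $u\leq1$, and $\psi'(u)\leq\psi'(1)$ for $u\geq1$. With $\chi(u)=\psi'(\max\{u,1\})$, we conclude that
\begin{equation}\label{eq:step1}
\M_N-\Psi\leq\psi'(1)\Big[\int_0^\infty\Big(1-\frac\delta\chi\Big)^Ndu-1\Big].
\end{equation}

\emph{Step 2: a majorant that depends only on $M$.} Let $\phi(u)=\min\{1,M/(u+b)\}$, and define
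\[
h(u)=\begin{cases}
1,&0<u\leq\beta/2,\\
\beta/(2u),&\beta/2\leq u\leq1/2,\\
\beta,&1/2\leq u\leq1,\\
\beta\,(\phi(u)+\phi(u)^2)/2,&u\geq1 .
\end{cases}
\]
Then $0<\beta\phi^2\leq h\leq1$. We claim that
\begin{equation}\label{eq:two}
\chi\leq1+(\Psi-1)h\qquad\text{and}\qquad\delta\geq1-h .
\end{equation}

For $u\geq1$, both $b_j/(1+b_j)$ and $(1+b_j)/(u+b_j)$ are nondecreasing in $b_j$. Therefore
\[
\psi'(u)-1=\sum_j\frac{w_j^2}{1+b_j}\cdot\frac{b_j}{1+b_j}\Big(\frac{1+b_j}{u+b_j}\Big)^2\leq(\Psi-1)\,\beta\,\phi(u)^2 .
\]
As $\chi$ and $\phi$ are constant on $(0,1]$, the first inequality in \eqref{eq:two} follows for all $u$.

For $u\leq1$, Bernoulli's inequality gives $1+b_j/u\leq(1+b_j)^{1/u}$, so $\delta(u)\geq(1-\beta)^{1/(2u)}$. This is at least $1-\beta$ if $u\geq1/2$. If $u\leq1/2$, it is at least $\max\{0,1-\beta/(2u)\}$, again by Bernoulli's inequality. For $u\geq1$, expanding the product gives $\prod_j(1+b_j/u)\leq1+b/u$, so $\delta\geq\sqrt{1-\beta\phi}$. For $t\in[0,1]$, we have
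\[
1-\sqrt{1-t}=\frac t{1+\sqrt{1-t}}\leq\frac t{2-t}\leq\frac{t+t^2}2 .
\]
Taking $t=\beta\phi$ and using $\beta\leq1$ completes the proof of \eqref{eq:two}.

By \eqref{eq:two},
\[
1-\frac\delta\chi\leq1-\frac{1-h}{1+(\Psi-1)h}=\Big(1+\frac{1-h}{\Psi h}\Big)^{-1}.
\]
Since $\Psi\geq1$, Bernoulli's inequality gives $(1+\frac{1-h}{\Psi h})^\Psi\geq1/h$. Hence
\begin{equation}\label{eq:step2}
(1-\delta/\chi)^N\leq h^M .
\end{equation}

\emph{Step 3: the integral of the majorant.} Direct integration gives
\[
\int_0^{1/2}h^M\,du=\frac\beta2+\frac{1-\beta^b}{2M}=\frac12-\frac{\beta^b}{2M},\qquad\int_{1/2}^1h^M\,du=\frac{\beta^M}2 .
\]
For $p>1$, we have $\int_1^\infty\phi^p\,du=M/(p-1)$. By the convexity of $t\mapsto t^M$,
\[
\int_1^\infty h^M\,du\leq\frac{\beta^M}2\int_1^\infty(\phi^M+\phi^{2M})\,du=\frac{\beta^b}2+\frac{M\beta^M}{4M-2}.
\]
Adding these and using $\beta^b(1-1/M)=\beta^M$, we get
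\[
\int_0^\infty h^M\,du\leq\frac12+\beta^M\Big(1+\frac M{4M-2}\Big).
\]
The number $\beta^M=(1-1/M)^M$ increases to $1/e$. For $1<M\leq2$, the last term is at most $\frac14\cdot\frac32<\frac12$. For $M\geq2$, it is at most $\frac1e\cdot\frac43<\frac12$. So the integral is less than one, and \eqref{eq:step1} and \eqref{eq:step2} give $\M_N\leq\Psi$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:codeword}}

\emph{Step 1: subadditivity.} Let $W^{(N)}$ denote a random variable with $\Pr(W^{(N)}>t)=\Pr(W>t)^N$, so that $\E[W^{(N)}]=\M_N(W)$. If $N\geq1$ and $V$ is independent of $W$ and of $W^{(N)}$, Jensen's inequality gives
\[
\Pr(W^{(N)}+V>t)=\E\big[\Pr(W+V>t\mid V)^N\big]\geq\Pr(W+V>t)^N .
\]
Applying this twice, with independent summands throughout,
\[
\Pr\big(W_1^{(N_1)}+W_2^{(N_2)}>t\big)\geq\Pr(W_1+W_2>t)^{N_1N_2}.
\]
Integrate over $t$ and use induction. For independent nonnegative $W_j$, real $N_j\geq1$ and $N\geq\prod_jN_j$, we obtain
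\begin{equation}\label{eq:sub}
\M_N\Big(\sum_jW_j\Big)\leq\sum_j\M_{N_j}(W_j).
\end{equation}

\emph{Step 2: one coordinate.} Let $C$ be a centered Gaussian variable with density $f$, and let $a\in\R$. We claim that
\begin{equation}\label{eq:hazard}
F(t)\eqdef\Pr(|C-a|>t)\leq e^{-2f(a)t},\qquad t\geq0 .
\end{equation}
This follows from the log-concavity of $F$, proved by Yu \cite{Yu}; here is a direct argument. By scaling, assume unit variance. With $H(t)=e^{-t^2/2}\cosh(at)$, we have $F'=-2f(a)H$ and
\[
(H-F)'=H\cdot\big(2f(a)+a\tanh(at)-t\big).
\]
The last factor is concave on $[0,\infty)$, is positive at zero, and tends to $-\infty$. Thus $H-F$ first increases and then decreases. It vanishes at zero and at infinity, so $H\geq F$. Therefore $F'\leq-2f(a)F$, which gives \eqref{eq:hazard}.

When $C\sim\mathcal{N}(0,3)$, it follows that
\[
\M_N\big((a-C)^2\big)\leq\int_0^\infty e^{-2Nf(a)\sqrt t}\,dt=\frac1{2N^2f(a)^2}=\frac{3\pi e^{a^2/3}}{N^2}.
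\]
Insert this in \eqref{eq:sub}, with $W_j=\mu_j(\zeta_j-C_j)^2$ and $N_j=s_j^{-1/2}$. \hfill\IEEEQED

\end{document}
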